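# Half-size resampling is efficient in integrated risk for the variances of sample quantiles under rough densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The m out of n bootstrap with m = o(n) improves on the ordinary bootstrap estimator of the variance of a sample quantile when the density is Lipschitz of order above 1/2. We ask which m is best for rougher densities, and whether any other estimator can do better. We assume a finite fourth moment and a positive continuous density, and integrate the relative mean squared error over an interval of quantile levels. If the $L^2$ modulus of continuity of the density has exact order $t^\nu$ with $0<\nu<1/2$, the optimal size is asymptotically n/2, whatever the density, the interval and the value of ν. The n/2 out of n bootstrap is then locally asymptotically minimax among all estimators, including the constant. At ν = 1/2 the optimal fraction m/n stays strictly between 0 and 1/2. For every density Lipschitz of order above 1/4, the half-size bootstrap asymptotically dominates the ordinary one. Explicit risks at a single quantile, averaged logarithmically over n, are found for densities generated by fractional Brownian motion.

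*Key words and phrases:* Half-size bootstrap, local asymptotic minimaxity, m out of n bootstrap, quantile, rough density.

## 1. Introduction

Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered values of a random sample from $F$. For $p\in(0,1)$ put $\xi_p=F^{-1}(p)$, $r=[np]+1$ and $\sigma_n^2(p)=\operatorname{Var}(X_{(r)})$. The m out of n bootstrap estimator of this variance is

$$\hat\sigma_m^2(p)=\frac mn\sum_{j=1}^n(X_{(j)}-X_{(r)})^2w_{m,j},\qquad w_{m,j}=k\binom mk\int_{(j-1)/n}^{j/n}x^{k-1}(1-x)^{m-k}dx,\tag{1.1}$$

where $k=[mp]+1$. The choice $m=n$ gives the ordinary bootstrap; see also Maritz and Jarrett (1978).

Ghosh *et al.* (1984) and Babu (1986) establish consistency of the ordinary bootstrap estimator. Hall and Martin (1988) find its relative error to be of order $n^{-1/4}$ when the density $f$ is Lipschitz of order $\nu>1/2$. Under the same condition, Cheung and Lee (2005) reduce the error to $O(n^{-\nu/(2\nu+1)})$ by taking $m\propto n^{2/(2\nu+1)}$. Hall *et al.* (1989) obtain faster rates for smoother densities by kernel smoothing, and Banerjee and Chakrabarty (2025) study Studentization by (1.1) with $m=o(n)$ under Lipschitz or stronger conditions.

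Cheung and Lee's rule reaches $m\propto n$ at $\nu=1/2$, and below that point it would ask for $m$ of larger order than $n$. One might therefore expect the ordinary bootstrap to be the best choice among $m\le n$ for rough densities. We show that it is not. For a density of exact roughness $\nu<1/2$, with the error averaged over an arbitrarily short interval of levels $p$, the best size is asymptotically $n/2$. Moreover, no estimator of any kind improves on that choice in the local minimax sense.

The closest optimality result known to us is that of Beran (1982), who shows that the ordinary bootstrap is locally asymptotically minimax for the distributions of smooth statistics. Our lower bound uses the local asymptotic method of Hájek (1972). It also uses two old ideas: the flat-prior estimator of Pitman (1939), and the doubling of variance in normal prediction (Aitchison (1975)). Bühlmann and Yu (2002) interpret resampling as Gaussian smoothing of an unstable estimator. The fraction 1/2 also appears in Buja and Stuetzle (2006), for a different reason: there, half-sampling without replacement imitates full-size sampling with replacement. Our resamples are always drawn with replacement.

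Section 2 expands the risk and finds the optimal m. Section 3 gives the lower bound for arbitrary estimators. Section 4 treats a single quantile, and Section 5 concludes. All proofs are in the Appendix.

## 2. Risk of the m out of n bootstrap

Fix $0<a<b<1$. In this section and the next we assume:

**(C)** $\mathbb EX_1^4<\infty$, and $F$ has a positive continuous density $f$ on an open interval containing $[\xi_a,\xi_b]$.

The moment condition is needed for a finite mean squared error, since (1.1) gives positive weight to the sample extremes. The risk of an estimator $T(p)$ is

$$R_n(T;F)=\int_a^b\mathbb E\{T(p)/\sigma_n^2(p)-1\}^2dp.$$

We write $R_n(m)=R_n(\hat\sigma_m^2;F)$ for $1\le m\le n$, and read a size such as $n/2$ as its integer part. Roughness is measured by

$$\omega_j(t)=\sup_{0\le y\le t}\int_{\xi_a}^{\xi_b}|f(x+y)-f(x)|^jdx,\qquad j=2,4,\quad t\downarrow0.$$

By continuity, $\omega_4=o(\omega_2)$. We say that $f$ has *roughness* $\nu$ if $\omega_2(t)\asymp t^{2\nu}$. Densities that are locally of the Weierstrass form $c+c'\sum_{j\ge0}2^{-j\nu}\cos(2^jx)$, with $c'\neq0$ and $0<\nu<1$, are examples.

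Let $u(s)=\sin^2(s/2)$ and $I=[2\arcsin\sqrt a,\,2\arcsin\sqrt b]$. Define

$$G(s)=-2u'(s)^{1/2}\log f(\xi_{u(s)}),\qquad s\in I,$$

and continue $G$ linearly to zero at unit distance from $I$, with $G=0$ beyond. Put $\mu(d\zeta)=(2\pi)^{-1}|\int G(s)e^{i\zeta s}ds|^2d\zeta$, $\kappa=2\pi^{-1/2}|I|$ and

$$A_n=\int(e^{-\zeta^2/n}-e^{-2\zeta^2/n})\,\mu(d\zeta),\qquad B_{m,n}=\int(e^{-\zeta^2/(2m)}-e^{-\zeta^2/n})^2\mu(d\zeta).$$

Finally, let $\mathcal N_n(M)$ consist of the distributions $\tilde F\ll F$ with $|d\tilde F/dF-1|\le Mn^{-1/2}$.

**THEOREM 2.1.** *Assume (C), $m\le n$ and $m\to\infty$. For each fixed $M$, uniformly over $\tilde F\in\mathcal N_n(M)$,*

$$R_n(\hat\sigma_m^2;\tilde F)^{1/2}=\{1+o(1)\}\big(A_n+B_{m,n}+\kappa m^{1/2}n^{-1}\big)^{1/2}+O\{\omega_4(m^{-1/2})^{1/2}\}+o(m^{-1/4}).\tag{2.1}$$

The term in $\kappa$ is the integrated form of the variance found by Hall and Martin (1988) and Cheung and Lee (2005). The term $A_n$ is free of $m$. The integrand of $B_{m,n}$ vanishes at every frequency when $m=n/2$.

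Informally, the reason is as follows. On the scale $s$, the logarithm of $n\sigma_n^2$ is the logarithm of the asymptotic variance, smoothed by a normal kernel of variance $1/n$. The bootstrap smooths the same function with variance $1/m$, but at a point displaced by an unobserved $N(0,1/n)$ error. The best response to that displacement is to smooth once more, which gives $1/m=2/n$.

**COROLLARY 2.1.** *Assume (C), and let $m_n^*$ minimize $R_n(m)$ over $1\le m\le n$.*

(i) *Let $f$ have roughness $\nu\in(0,1/2)$. Then $R_n(n/2)\asymp n^{-\nu}$. For every sequence $1\le m\le n$, the ratio $R_n(m)/R_n(n/2)$ has lower limit at least one. It tends to one if and only if $m/n\to1/2$, and it tends to infinity if $m/n\to0$. In particular, $m_n^*/n\to1/2$.*

(ii) *If $f$ has roughness $1/2$, then $0<\liminf m_n^*/n\le\limsup m_n^*/n<1/2$.*

(iii) *If $\omega_2(t)=o(t)$, then $m_n^*/n\to0$.*

Part (iii) covers the densities of Cheung and Lee (2005), and part (i) shows that their advice is reversed below the threshold. The next result needs no lower bound on roughness.

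**COROLLARY 2.2.** *Assume (C) and $\omega_4(t)=o(t)$; the latter holds if $f$ is Lipschitz of order above $1/4$. Then $\liminf R_n(m)/R_n(n/2)\ge1$ for every sequence with $n/2\le m\le n$, and $\limsup R_n(n)/R_n(n/2)>1$.*

## 3. Efficiency among all estimators

The term $A_n$ is a feature of the problem and not of the bootstrap. The infima below are over all estimators, which may depend on $F$ and $M$.

**THEOREM 3.1.** *Assume (C). For every $\varepsilon>0$ there is an $M$ such that*

$$\inf_T\sup_{\tilde F\in\mathcal N_n(M)}R_n(T;\tilde F)^{1/2}\ge(1-\varepsilon)A_n^{1/2}-O\{\omega_4(n^{-1/2})^{1/2}\}-o(n^{-1/4}).\tag{3.1}$$

**COROLLARY 3.1.** *Assume (C) and one of the following:*

(a) *$f$ has roughness $\nu\in(0,1/2)$;*

(b) *$\omega_4(t)=O(t)$, and $n$ is restricted to a sequence along which $n^{1/2}R_n(n)\to\infty$.*

*Then*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\frac{\inf_T\sup_{\tilde F\in\mathcal N_n(M)}R_n(T;\tilde F)}{\sup_{\tilde F\in\mathcal N_n(M)}R_n(\hat\sigma_{n/2}^2;\tilde F)}=1.$$

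Thus under (a) no smoothed bootstrap, extrapolation or data-driven choice of m can improve the leading constant in this sense. This is so even for a statistician who knows $f$ to within a factor $1+O(n^{-1/2})$. Case (b) applies to any density Lipschitz of order 1/4. It says that the half-size bootstrap is efficient along any sequence of sample sizes at which the error of the ordinary bootstrap is of larger order than $n^{-1/4}$.

## 4. A single quantile

For densities that are statistically self-similar, the average over $p$ can be replaced by an average over $n$. Let $Z$ be standard normal. Let $\mathcal B$ be a two-sided fractional Brownian motion with $\mathcal B(0)=0$ and $\mathbb E\{\mathcal B(x)-\mathcal B(y)\}^2=|x-y|^{2\nu}$.

**THEOREM 4.1.** *Fix $p\in(0,1)$, $\nu\in(0,1/2)$ and $\lambda\in(0,1]$. For almost every path of $\mathcal B$ the following holds. Suppose that $\mathbb EX_1^4<\infty$, that $F$ has a positive continuous density near $\xi_p$, and that $\log f(\xi_x)+\mathcal B(x-p)$ is Lipschitz of order one for $x$ near $p$. Then*

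$$\lim_{N\to\infty}\frac1{\log N}\sum_{1/\lambda\le n\le N}n^{\nu-1}\,\mathbb E\Big\{\frac{\hat\sigma_{\lambda n}^2(p)}{\sigma_n^2(p)}-1\Big\}^2=2\{2p(1-p)\}^\nu\,\mathbb E|Z|^{2\nu}H_\nu(\lambda),$$

*where the expectation on the left is over the sample only, and*

$$H_\nu(\lambda)=2\{1+1/(2\lambda)\}^\nu-\lambda^{-\nu}-1.$$

*The function $H_\nu$ has its unique minimum at $\lambda=1/2$.*

Table 1. The limiting risk ratio $H_\nu(\lambda)/H_\nu(1/2)$.

| | λ = 0.01 | λ = 0.1 | λ = 0.25 | λ = 0.5 | λ = 1 |
|---|---|---|---|---|---|
| ν = 0.1 | 5.27 | 1.86 | 1.16 | 1 | 1.15 |
| ν = 0.25 | 6.25 | 1.86 | 1.15 | 1 | 1.13 |
| ν = 0.4 | 7.29 | 1.83 | 1.13 | 1 | 1.10 |

## 5. Conclusion

For densities of roughness below 1/2, the m out of n bootstrap needs no tuning. The size $n/2$ is asymptotically optimal in integrated risk, and the estimator is then locally asymptotically minimax. Its gain is a constant factor over the ordinary bootstrap and an unbounded factor over every $m=o(n)$.

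These results are asymptotic, and each involves an average, over $p$ or over $n$. We do not claim that $n/2$ is best at every individual level and sample size. Theorem 4.1 compares resampling fractions only, whereas Corollary 3.1 compares all estimators.

## Appendix

Bounds are uniform in $p\in[a,b]$ and $\tilde F\in\mathcal N_n(M)$. Constants $c,C>0$ may change from line to line. So may $\eta$, which denotes a bounded nondecreasing function with $\eta(0+)=0$. We put $\tau=\{p(1-p)\}^{1/2}$ and $P_tg(s)=\mathbb Eg(s+t^{1/2}Z)$.

### A.1 *Proof of Theorem 2.1*

Choose $[a',b']$, containing $[a,b]$ in its interior, on which $F^{-1}$ is continuously differentiable with positive derivative. Let $Q$ be the $C^1$ function on $\mathbb R$ that equals $F^{-1}$ there and is linear on either side. Put $\ell=2\log Q'$. Redefine $u$ outside a neighbourhood of $I$ so that it is a bi-Lipschitz map of $\mathbb R$ with bounded second derivative. Put $g=\ell\circ u$, so that $G=(u')^{1/2}g$ on $I$.

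The members of $\mathcal N_n(M)$ are exactly the distributions $K\circ F$, where $K$ is an absolutely continuous distribution function on $[0,1]$ with $|K'-1|\le Mn^{-1/2}$. Extend $K$ by the identity outside $[0,1]$, and put

$$L=\ell\circ K^{-1},\qquad\Delta(x)=L(x)-L(p).$$

The functions $L$ are uniformly bounded and uniformly equicontinuous.

For a function $\gamma$ on $\mathbb R$ let $\Omega_j(\gamma;t)=\sup_{|x|\le t}\int|\gamma(y+x)-\gamma(y)|^jdy$. The triangle inequality gives

$$\Omega_j(\gamma;zt)\le(1+z)^j\Omega_j(\gamma;t),\qquad\Omega_j(\gamma;t)\asymp t^{-1}\iint_{|y-y'|\le t}|\gamma(y)-\gamma(y')|^jdy\,dy'.\tag{A.1}$$

For the second relation, split a shift $x\in[0,t]$ as $z+(x-z)$ and average over $z\in[0,t]$. By (A.1), a bi-Lipschitz change of the argument or the values of $\gamma$ alters $\Omega_j$ by a bounded factor.

Let $f_0$ equal $f$ on $[\xi_a,\xi_b]$ and be continued by constants. Then $\Omega_j(f_0;t)=\omega_j(t)+o(t)$.

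**LEMMA A.1.** *For all real $x$,*

$$\int_a^b\Delta(p+x)^4dp\le C\Omega_4(f_0;|x|)+(|x|+n^{-1/2})\eta(|x|),\tag{A.2}$$

$$\int\big[1_I(s)u'(s)^{1/2}\{g(s+x)-g(s)\}-\{G(s+x)-G(s)\}\big]^2ds\le|x|\eta(|x|).\tag{A.3}$$

*Each of $\Omega_2(G;t)$ and $\omega_2(t)$ is at most a constant times the other, plus $o(t)$.*

**PROOF.** Unless $p$ is within $|x|+Cn^{-1/2}$ of $a$ or $b$, the quantity $\Delta(p+x)$ is an increment of $-2\log f_0\circ Q\circ K^{-1}$. For the exceptional $p$ it is at most $\eta(|x|)$ in absolute value. This gives (A.2).

The left side of (A.3) is bounded, so take $|x|\le1$. The bracket vanishes outside a bounded set. It is $O(|x|)$ unless $s$ is within $|x|$ of an endpoint of $I$, where it is at most $\eta(|x|)$. This gives (A.3).

The last assertion follows from (A.3), because $g=-2\log f_0\circ Q\circ u$ on $I$ and the endpoints contribute $o(t)$. □

Write $X_{(j)}=F^{-1}K^{-1}(U_{(j)})$, with uniform order statistics $U_{(j)}$, and put $U=U_{(r)}$. Let $W\sim\mathrm{Beta}(k,m-k+1)$ be independent of the sample, and set $Y=W-p$ and $J=\lceil nW\rceil$. With $\mathbb E^*$ denoting expectation over $W$ alone,

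$$n\hat\sigma_m^2=m\,\mathbb E^*(X_{(J)}-X_{(r)})^2.$$

We use four standard facts about the beta law.

* **(B1)** The density of $Y$ is at most $Cm^{1/2}e^{-cmy^2}$.
* **(B2)** The law of $Y$ is within $O(m^{-1/2})$ of $N(0,\tau^2/m)$ in total variation.
* **(B3)** $\mathbb EY=O(m^{-1})$ and $\mathbb EY^2=\tau^2/m+O(m^{-2})$.
* **(B4)** $\operatorname{Cov}\{W,\gamma(W)\}=(m+1)^{-1}\mathbb E\{W(1-W)\gamma'(W)\}$ for Lipschitz $\gamma$.

The first two follow from Stirling's formula; see also Reiss (1989, Chapter 4). The last is Stein's identity for the beta law and follows by integration by parts. All four hold for $U-p$ with $n$ in place of $m$.

We write $\mathcal R$ for any term with

$$\int_a^b\mathbb E\mathcal R^2dp=O\{\omega_4(m^{-1/2})\}+o(m^{-1/2}).$$

By (B1), the joint density of $(U-p,Y)$ has a Gaussian bound that is free of $p$. Integrating over $p$ first and using (A.1) and (A.2), we obtain, uniformly in $t_1,t_2\in[0,1]$,

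$$\int_a^b\mathbb E\Big[\{1+mY^2+n(U-p)^2\}^2\Delta\big(p+t_1(U-p)+t_2Y\big)^4\Big]dp=O\{\omega_4(m^{-1/2})\}+o(m^{-1/2}).\tag{A.4}$$

**LEMMA A.2.** *Put $v=n\sigma_n^2\tau^{-2}e^{-L(p)}$ and $\hat v=n\hat\sigma_m^2\tau^{-2}e^{-L(p)}$. Then $v\to1$ uniformly, and*

$$v=1+\mathbb E\Delta(U)+\mathcal R,\qquad\hat v=1+\mathbb E^*\Delta(U+Y)+S_2+\mathcal R,$$

*where $\mathbb E(S_2\mid U)=0$ and $\mathbb ES_2^2\sim2\pi^{-1/2}\tau^{-1}m^{1/2}n^{-1}$.*

**PROOF.** We first replace $F^{-1}$ by $Q$. Let $\beta_j$ be the density of $U_{(j)}$, so that $\sum_j\beta_j=n$ and $U_{(J)}$ has density $\sum_jw_{m,j}\beta_j$. Fix a small $\delta>0$. By (B1), $nw_{m,j}=O(e^{-cm})$ when $|j/n-p|>\delta/2$. For the other $j$, $\beta_j(x)=O(e^{-cn})$ when $|x-p|>\delta$. Hence both $U_{(J)}$ and $U$ have densities $O(e^{-cm})$ outside $[p-\delta,p+\delta]$. Since $\mathbb EX_1^4<\infty$, the replacement changes $v$ and $\hat v$ by exponentially small amounts in mean square.

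Define, for almost every $x$,

$$\epsilon(x)=e^{-L(p)/2}(Q\circ K^{-1})'(x)-1=\tfrac12\Delta(x)+O\{\Delta(x)^2+n^{-1/2}\}.\tag{A.5}$$

With $D=U_{(J)}-U-Y$, we have

$$e^{-L(p)/2}(X_{(J)}-X_{(r)})=Y+\Gamma+D+\Gamma',\qquad\Gamma=\int_0^Y\epsilon(U+x)dx,\quad\Gamma'=\int_Y^{Y+D}\epsilon(U+x)dx.$$

Given $W$, the variable $|U_{(J)}-U|$ is distributed as the $|J-r|$-th uniform order statistic. Its centred $L^j$ norms are $O(|J-r|^{1/2}/n)$, and $J-r=nY+O(1)$. So in every $L^j$, $j<\infty$,

$$Y=O(m^{-1/2}),\qquad D=O(m^{-1/4}n^{-1/2})=O(m^{-3/4}).$$

Equicontinuity and Hölder's inequality give $\Gamma=o(m^{-1/2})$ and $\Gamma'=o(m^{-3/4})$ in the same norms. On squaring,

$$\hat v=m\tau^{-2}\mathbb E^*(Y^2+2Y\Gamma+\Gamma^2+2YD)+o(m^{-1/4})\quad\text{in }L^2.$$

The first term is $1+O(m^{-1})$. By (B3) and (B4), the second is $2\mathbb E^*\epsilon(U+Y)+O(m^{-1/2})$, which equals $\mathbb E^*\Delta(U+Y)+\mathcal R$ by (A.4) and (A.5). The third is $\mathcal R$ by (A.4), since

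$$\Gamma^4\le CY^4\Big\{\int_0^1\Delta(U+tY)^4dt+n^{-2}\Big\}.$$

Call the fourth term $S'=2m\tau^{-2}\mathbb E^*(YD)$. The conditional mean of $U_{(j)}-U$ given $U$ is $(j-r)(1-U)/(n+1-r)$ for $j\ge r$, and $(j-r)U/r$ for $j\le r$. Therefore $\mathbb E(S'\mid U)=O(|U-p|+n^{-1/2})$, which is $\mathcal R$. Set $S_2=S'-\mathbb E(S'\mid U)$, so that $\mathbb ES_2^2=\operatorname{Var}S'+O(n^{-1})$.

With $y_j=(j-r)/(n+1)$,

$$(n+2)\operatorname{Cov}(U_{(i)}-U,\,U_{(j)}-U)=\tfrac12(|y_i|+|y_j|-|y_i-y_j|)-y_iy_j.$$

Let primes on $Y$ and $Z$ denote independent copies. Then (B1) and (B2) give

$$\operatorname{Var}S'=\frac{2m^2}{\tau^4(n+2)}\mathbb E\{YY'(|Y|+|Y'|-|Y-Y'|)\}+O(n^{-1})\sim-\frac{2m^{1/2}}{\tau n}\mathbb E(ZZ'|Z-Z'|).$$

The last expectation equals $-\pi^{-1/2}$, as is seen by rotating $(Z,Z')$ through $\pi/4$.

Finally, $v=n\tau^{-2}\operatorname{Var}\{U+\int_p^U\epsilon(x)dx\}$. Expand the variance, and apply (B3), (B4), (A.4) and (A.5) in the same way. This gives the formula for $v$, and equicontinuity gives $v\to1$. □

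Put $S_1=\mathbb E^*L(U+Y)-\mathbb EL(U)$, which is a function of $U$. By Lemma A.2,

$$\hat\sigma_m^2/\sigma_n^2-1=(S_1+S_2+\mathcal R)/v,\qquad\mathbb E(S_1+S_2)^2=\mathbb ES_1^2+\mathbb ES_2^2.\tag{A.6}$$

Define

$$\mathcal D(\gamma;s)=\mathbb E\{P_{1/m}\gamma(s+n^{-1/2}Z)-P_{1/n}\gamma(s)\}^2.$$

**LEMMA A.3.** *With $\tilde s=u^{-1}K^{-1}(p)$,*

$$\mathbb EL(U)=P_{1/n}g(\tilde s)+O(n^{-1/2}),\qquad\mathbb ES_1^2=\mathcal D(g;\tilde s)+o(m^{-1/2}).$$

**PROOF.** Let $(V_1,\dots,V_4)=(U+Y,U+Y',U',U'')$, where primes denote independent copies. Then

$$\mathbb ES_1^2=\mathbb E[\{L(V_1)-L(V_3)\}\{L(V_2)-L(V_4)\}].$$

By (B2), the vector $m^{1/2}(V_1-p,V_2-p)/\tau$ is within $O(m^{-1/2})$ in total variation of a centred normal vector whose covariance has eigenvalues $1$ and $1+2m/n$. Let $\varphi$ be the density of that vector. The map

$$\Psi(z)=m^{1/2}\{u^{-1}K^{-1}(p+\tau m^{-1/2}z)-\tilde s\}$$

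is uniformly bi-Lipschitz and fixes zero. Since $u'(u^{-1}(p))=\tau$, it satisfies $\Psi'(z)=1+O\{(1+|z|)m^{-1/2}\}$. The mean value theorem gives

$$\int|\varphi(\Psi(z_1),\Psi(z_2))\Psi'(z_1)\Psi'(z_2)-\varphi(z)|\,dz=O(m^{-1/2}).$$

So applying $\Psi$ to each coordinate moves the normal law by $O(m^{-1/2})$. The same argument applies to $V_3$ and $V_4$ with $n$ in place of $m$, and this proves the first assertion.

It follows that the law of $(u^{-1}K^{-1}V_i)_{i\le4}$ is within $O(m^{-1/2})$ of the normal law under which $\{g(x_1)-g(x_3)\}\{g(x_2)-g(x_4)\}$ has mean $\mathcal D(g;\tilde s)$. This product is bounded, and it is uniformly small near $(\tilde s,\dots,\tilde s)$. Both laws put mass $O(m^{-1})$ outside any fixed neighbourhood of that point. The two means therefore differ by $o(m^{-1/2})$. □

Now $dp=\{1+O(n^{-1/2})\}u'(\tilde s)d\tilde s$, the range of $\tilde s$ differs from $I$ by length $O(n^{-1/2})$, and $\mathcal D(g;\cdot)=o(1)$ uniformly. Hence

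$$\int_a^b\mathbb ES_1^2dp=\int_Iu'(s)\mathcal D(g;s)ds+o(m^{-1/2}).$$

By (A.3) and Minkowski's inequality, the square root of the last integral differs by $o(m^{-1/4})$ from that of $\int_{\mathbb R}\mathcal D(G;s)ds$. Plancherel's theorem gives

$$\int_{\mathbb R}\mathcal D(G;s)ds=\int\big(e^{-\zeta^2/m}-2e^{-\zeta^2/(2m)-\zeta^2/n}+e^{-\zeta^2/n}\big)\mu(d\zeta)=A_n+B_{m,n}.$$

Since $\int_a^b\tau^{-1}dp=|I|$, (2.1) follows from (A.6). □

### A.2 *Proofs of Corollaries 2.1 and 2.2*

Put $\lambda=m/n$ and $\Lambda(t)=\int\min(1,t^2\zeta^2)\mu(d\zeta)$. By (A.1) and Plancherel's theorem, $\Lambda(t)\asymp\Omega_2(G;t)$. For $0<\lambda\le1$ and $x\ge0$,

$$|\lambda-\tfrac12|xe^{-x}\le|e^{-x/2}-e^{-\lambda x}|\le C|\lambda-\tfrac12|\min(1,x).$$

Taking $x=\zeta^2/m$, we get

$$A_n\le C\Lambda(n^{-1/2}),\qquad B_{m,n}\le C(\lambda-\tfrac12)^2\Lambda(m^{-1/2}).\tag{A.7}$$

In particular, $B_{[n/2],n}=O(n^{-2})$.

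Suppose that $f$ has roughness $\nu\le1/2$. Then $\Lambda(t)\asymp t^{2\nu}$ by Lemma A.1. The frequencies with $|t\zeta|<1/z$ contribute at most $z^{-2}\Lambda(zt)\le Cz^{2\nu-2}t^{2\nu}$ to $\Lambda(t)$. Those with $|t\zeta|>z$ contribute at most $\Lambda(t/z)\le Cz^{-2\nu}t^{2\nu}$. So for a large fixed $z$ and small $t$, the band $1/z\le|t\zeta|\le z$ has $\mu$-measure at least $ct^{2\nu}$. Consequently, as $m\to\infty$,

$$A_n\asymp n^{-\nu},\qquad B_{m,n}\asymp(\lambda-\tfrac12)^2m^{-\nu},\qquad A_n+B_{m,n}\asymp m^{-\nu}.\tag{A.8}$$

Since $\omega_4=o(\omega_2)$, Theorem 2.1 gives

$$R_n(m)\sim A_n+B_{m,n}+\kappa m^{1/2}n^{-1}.\tag{A.9}$$

For such $f$, a fixed $m$ has $\liminf R_n(m)>0$. Indeed, the law of large numbers for V-statistics shows that $n\hat\sigma_m^2(p)$ converges in probability to $m\mathbb E\{F^{-1}(W)-\xi_p\}^2$, which is piecewise Lipschitz in $p$. If the lower limit were zero, Fatou's lemma would make this function equal to $\tau^2f(\xi_p)^{-2}$ almost everywhere. Then $f$ would be Lipschitz on $[\xi_a,\xi_b]$, contradicting its roughness. In (i) and (ii) we may thus pass to subsequences and assume $m\to\infty$.

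*Part (i).* The last term of (A.9) is negligible, so

$$R_n(m)/R_n(n/2)\sim1+B_{m,n}/A_n,\qquad B_{m,n}/A_n\asymp(\lambda-\tfrac12)^2\lambda^{-\nu}.$$

All the assertions follow.

*Part (ii).* Here $R_n(m)\asymp m^{-1/2}$, so $m_n^*/n$ is bounded away from zero. For $\lambda$ bounded away from zero,

$$n^{1/2}\{R_n(m)-R_n(n/2)\}=n^{1/2}B_{m,n}+\kappa(\lambda^{1/2}-2^{-1/2})+o(1).$$

If $\lambda\to1/2-\delta$, the right side is at most $C\delta^2-c\delta+o(1)$, which is eventually below a negative constant for small fixed $\delta$. Along any subsequence with $\liminf\lambda\ge1/2$, its lower limit is nonnegative. Hence $\limsup m_n^*/n<1/2$.

*Part (iii).* Here $\Lambda(t)=o(t)$. By (2.1) and (A.7), $n^{1/2}R_n(m)=\kappa\lambda^{1/2}+o(1)$ whenever $\lambda$ is bounded away from zero. Halving such an $m$ eventually lowers the risk, so $m_n^*/n\to0$. □

For Corollary 2.2, the remainders in (2.1) are $o(n^{-1/4})$ when $[n/2]\le m\le n$. So (A.9) holds, and the first assertion follows.

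If the second assertion failed, (A.9) would give $B_{n,n}+n^{-1/2}=o(A_n)$. The function $\alpha(x)=e^{-x}-e^{-2x}$ satisfies

$$\alpha(x)-\tfrac12\alpha(2x)\le C(e^{-x/2}-e^{-x})^2,$$

since the left side is $O(x^2)$ at zero and is at most $e^{-x}$. Thus $A_n\le\frac12A_{n/2}+CB_{n,n}$ for even $n$. It would follow that $A_n\le2^{-3/4}A_{n/2}$ for all large $n=2^j$, so that $A_n=O(n^{-3/4})$ along these $n$. This contradicts $n^{-1/2}=o(A_n)$. □

### A.3 *Proofs of Theorem 3.1 and Corollary 3.1*

Let $e_j(x)=\sqrt2\cos(\pi jx)$, $e=(e_1,\dots,e_d)^{\mathsf T}$ and $\Theta=[-h,h]^d$, where $d$ and $h$ will be fixed later. For $\theta\in\Theta$, let $K_\theta$ have density $1+n^{-1/2}\theta^{\mathsf T}e$ on $[0,1]$. Then $F_\theta=K_\theta\circ F$ lies in $\mathcal N_n(M)$ for $M=\sqrt2dh$. We may suppose that a sample $V_1,\dots,V_n$ from $K_\theta$ is observed, since $F^{-1}(V_i)$ has law $F_\theta$.

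Let $\varphi_t$ be the $N(0,tI_d)$ density and $\phi_t$ its one-dimensional version. On $\Theta^2$ define

$$\Pi(d\theta,d\theta')=|\Theta|^{-1}\varphi_2(\theta-\theta')\,d\theta\,d\theta'.$$

**LEMMA A.4.** *There is a sequence $\varepsilon_n\to0$ such that, for every bounded measurable $\psi$ on $\Theta$ and every estimator $\hat\psi$,*

$$|\Theta|^{-1}\int_\Theta\mathbb E_\theta\{\hat\psi-\psi(\theta)\}^2d\theta\ge\frac{1-\varepsilon_n}2\int\{\psi(\theta)-\psi(\theta')\}^2d\Pi.$$

**PROOF.** Let $\mathcal L_\theta$ be the likelihood ratio against $\theta=0$. Minimizing over $\hat\psi$ for each sample bounds the left side below by

$$\frac1{2|\Theta|}\iint_{\Theta^2}\{\psi(\theta)-\psi(\theta')\}^2k_n(\theta,\theta')\,d\theta\,d\theta',\qquad k_n(\theta,\theta')=\mathbb E_0\frac{\mathcal L_\theta\mathcal L_{\theta'}}{\int_\Theta\mathcal L_\vartheta\,d\vartheta}.$$

Put $Z_n=n^{-1/2}\sum_ie(V_i)$, which converges in law to $N(0,I_d)$ under $\theta=0$. Taylor's formula gives $\mathcal L_\theta=\{1+o_p(1)\}\varphi_1(Z_n-\theta)/\varphi_1(Z_n)$ uniformly on $\Theta$. Hence $\int_\Theta\mathcal L_\vartheta\,d\vartheta\le\{1+o_p(1)\}/\varphi_1(Z_n)$. If $(\theta_n,\theta_n')\to(\theta,\theta')$, Fatou's lemma yields

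$$\liminf k_n(\theta_n,\theta_n')\ge\int\varphi_1(z-\theta)\varphi_1(z-\theta')dz=\varphi_2(\theta-\theta').$$

Compactness of $\Theta$ completes the proof. □

Apply the lemma at each $p$ to

$$\psi_p(\theta)=n\sigma_n^2(p;F_\theta)\tau^{-2}e^{-\ell(p)}.$$

This tends to one uniformly, so relative and absolute errors are asymptotically equivalent, as are differences of $\psi_p$ and of $\log\psi_p$. The minimax risk is therefore at least

$$\frac{1-o(1)}2\int_a^b\!\!\int\{\log\psi_p(\theta)-\log\psi_p(\theta')\}^2d\Pi\,dp.\tag{A.10}$$

Put $g_n=P_{1/n}g$, so that $g_n'=O(n^{1/2})$. For $p=u(s)$,

$$u^{-1}K_\theta^{-1}(p)=s-n^{-1/2}\theta^{\mathsf T}\chi(s)+O(n^{-1}),\qquad\chi(s)=u'(s)^{-1}\int_0^{u(s)}e(x)dx.$$

Use Lemmas A.2 and A.3 with $m=n$. By (A.4), $(v-1)^2$ is $\mathcal R$, so

$$\log\psi_p(\theta)=g_n\big(s-n^{-1/2}\theta^{\mathsf T}\chi(s)\big)-\ell(p)+\mathcal R.$$

By Minkowski's inequality, discarding $\mathcal R$ changes the square root of (A.10) by an amount that is absorbed in the remainders of (3.1).

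In the resulting integral over $s$, substitute $s'=s-n^{-1/2}\theta^{\mathsf T}\chi(s)$. The Jacobian is $1+O(n^{-1/2})$, and the endpoints and the weight $u'$ change by $O(n^{-1/2})$. The other argument of $g_n$ becomes $s'+n^{-1/2}(\theta-\theta')^{\mathsf T}\chi(s')+O(n^{-1})$. The increments of $g_n$ involved are uniformly $o(1)$. So, up to $o(n^{-1/2})$ and the factor $1-o(1)$, we are left with

$$\mathcal I_n=\frac12\int_Iu'(s)\int\big\{g_n\big(s+n^{-1/2}(\theta-\theta')^{\mathsf T}\chi(s)\big)-g_n(s)\big\}^2d\Pi\,ds.$$

Parseval's identity gives $\sum_{j\ge1}(\int_0^pe_j)^2=p(1-p)$, with uniform convergence. Hence $|\chi(s)|\to1$ uniformly on $I$ as $d\to\infty$. Under $\Pi$, the difference $\vartheta=\theta-\theta'$ has density $\varphi_2(\vartheta)\prod_j\{1-|\vartheta_j|/(2h)\}_+$. So $\vartheta^{\mathsf T}\chi(s)$ has density $\phi_{2|\chi(s)|^2}(z)$ times the conditional mean of this product, and that mean is $1-O(1/h)$ for fixed $d$ and bounded $z$.

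Given $\delta>0$ and $z_0$, choose first $d$ and then $h$ so large that this density exceeds $(1-\delta)\phi_2(z)$ for all $|z|\le z_0$ and $s\in I$. Then (A.3) and Minkowski's inequality give

$$\mathcal I_n^{1/2}\ge\Big\{\frac{1-\delta}2\int_{-z_0}^{z_0}\phi_2(z)\mathcal V(z)dz\Big\}^{1/2}-o(n^{-1/4}),$$

where

$$\mathcal V(z)=\int\{P_{1/n}G(s+n^{-1/2}z)-P_{1/n}G(s)\}^2ds=2\int\{1-\cos(n^{-1/2}z\zeta)\}e^{-\zeta^2/n}\mu(d\zeta).$$

The integral over the whole line is $\frac12\int\phi_2\mathcal V=A_n$. Since $\mathcal V(2y)\le4\mathcal V(y)$ and $\phi_2(2y)=e^{-3y^2/4}\phi_2(y)$,

$$\int_{|z|>z_0}\phi_2\mathcal V\le8e^{-3z_0^2/16}\int\phi_2\mathcal V.$$

Taking $z_0$ large and $\delta$ small proves (3.1). □

For Corollary 3.1 it suffices to show that

$$n^{-1/2}+\omega_4([n/2]^{-1/2})=o(A_n).$$

Theorem 2.1 then makes the denominator asymptotic to $A_n$, and Theorem 3.1 bounds the numerator from below; the ratio never exceeds one. Under (a), the relation follows from (A.8) and $\omega_4=o(\omega_2)$. Under (b), comparison of the integrands gives $B_{n,n}\le A_n$. So (2.1) implies $R_n(n)\le C(A_n+n^{-1/2})$, whence $n^{1/2}A_n\to\infty$. □

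### A.4 *Proof of Theorem 4.1*

Take $K$ to be the identity, $m=[\lambda n]$, and $[a,b]$ a small interval about $p$. Fix $\alpha\in(\nu/2,\nu)$. Almost surely, $\mathcal B$ is locally Lipschitz of order $\alpha$ and grows at most linearly. In particular, $\ell$ is Lipschitz of order $\alpha$.

Integration over $p$ entered Lemma A.2 only through (A.4), and the integrand there is now $O(n^{-2\alpha})$ at each $p$. Thus $\mathcal R$ and $S_2$ in (A.6) are $o(n^{-\nu/2})$ in $L^2$ at the given $p$. The proof of Lemma A.3, without the map $\Psi$, gives

$$\mathbb ES_1^2=\mathcal D(\ell(p+\tau\,\cdot);0)+o(n^{-1/2}).$$

Replacing $(m,n)$ by $(\lambda t,t)$, for real $t\in[n,n+1]$, changes $\mathcal D^{1/2}$ by $O(n^{-3\alpha/2})$. Replacing $\ell(p+\tau x)$ by $\gamma(x)=2\mathcal B(\tau x)$ changes it by $O(n^{-1/2})$. The root mean squared relative error is therefore

$$\{1+o(1)\}\mathcal D_t^{1/2}+o(t^{-\nu/2}),\qquad\mathcal D_t=\mathbb E_Z\{P_{1/(\lambda t)}\gamma(t^{-1/2}Z)-P_{1/t}\gamma(0)\}^2.\tag{A.11}$$

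The quantity $t^\nu\mathcal D_t$ is $\mathcal D_1$ evaluated at the path $t^{\nu/2}\mathcal B(t^{-1/2}\,\cdot)$. These paths form a stationary Gaussian flow in $\log t$. Its covariances are $O(t^{-\nu/2}+t^{-(1-\nu)/2})$, so the flow is mixing. By Birkhoff's theorem, almost surely,

$$(\log N)^{-1}\int_1^Nt^{\nu-1}\mathcal D_t\,dt\to\mathbb E_{\mathcal B}\mathcal D_1.$$

By (A.11) and the triangle inequality in $L^2(dt/t)$, the average in the theorem has the same limit.

To evaluate it, write $\mathcal D_1=\mathbb E[\{\gamma(x_1)-\gamma(x_3)\}\{\gamma(x_2)-\gamma(x_4)\}]$, with the centred normal vector $(x_i)$ arising as in Lemma A.3. The differences $x_1-x_4$ and $x_2-x_3$ have variance $2+1/\lambda$, while $x_1-x_2$ has variance $2/\lambda$ and $x_3-x_4$ has variance $2$. The covariance of $\mathcal B$ then gives

$$\mathbb E_{\mathcal B}\mathcal D_1=2\tau^{2\nu}\mathbb E|Z|^{2\nu}\{2(2+1/\lambda)^\nu-(2/\lambda)^\nu-2^\nu\},$$

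which is the stated limit. Finally, with $y=1/\lambda$, the derivative of $H_\nu$ in $y$ is $\nu\{(1+y/2)^{\nu-1}-y^{\nu-1}\}$. It is negative for $y<2$ and positive for $y>2$. □

## References

Aitchison, J. (1975). Goodness of prediction fit, *Biometrika*, **62**, 547–554.

Babu, G. J. (1986). A note on bootstrapping the variance of sample quantile, *Annals of the Institute of Statistical Mathematics*, **38**, 439–443.

Banerjee, I. and Chakrabarty, S. (2025). CLT and Edgeworth expansion for m-out-of-n bootstrap estimators of the Studentized median, arXiv:2505.11725.

Beran, R. (1982). Estimated sampling distributions: The bootstrap and competitors, *Annals of Statistics*, **10**, 212–225.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging, *Annals of Statistics*, **30**, 927–961.

Buja, A. and Stuetzle, W. (2006). Observations on bagging, *Statistica Sinica*, **16**, 323–351.

Cheung, K. Y. and Lee, S. M. S. (2005). Variance estimation for sample quantiles using the m out of n bootstrap, *Annals of the Institute of Statistical Mathematics*, **57**, 279–290.

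Ghosh, M., Parr, W. C., Singh, K. and Babu, G. J. (1984). A note on bootstrapping the sample median, *Annals of Statistics*, **12**, 1130–1135.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation, *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 175–194.

Hall, P. and Martin, M. A. (1988). Exact convergence rate of bootstrap quantile variance estimator, *Probability Theory and Related Fields*, **80**, 261–268.

Hall, P., DiCiccio, T. J. and Romano, J. P. (1989). On smoothing and the bootstrap, *Annals of Statistics*, **17**, 692–704.

Maritz, J. S. and Jarrett, R. G. (1978). A note on estimating the variance of the sample median, *Journal of the American Statistical Association*, **73**, 194–196.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form, *Biometrika*, **30**, 391–421.

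Reiss, R.-D. (1989). *Approximate Distributions of Order Statistics*, Springer, New York.
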